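# Class-size Independent Uniform Convergence and High-Probability Oracle Inequalities for Maximum Entropy Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang proved an oracle inequality for regularized multi-category logistic regression that does not involve the number of classes. It holds in expectation, for the exact minimizer. The best existing high-probability versions multiply the penalty by $\ln(1/\delta)$. We show that the confidence level need only enter through an additive term, and that under sufficient regularization the leading constant of the penalty drops from $1$ to the optimal value $1/2$. The new inequality holds for all approximate minimizers at once. It follows from a uniform convergence theorem for the maximum entropy loss that depends on neither the number of classes nor the dimension, and whose rate on a ball is optimal.

## 1 Introduction

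In problems such as parsing and tagging, an input $x$ comes with a very large set $\mathbf{GEN}(x)$ of candidate outputs. One therefore wants learning bounds in which the size of this set does not appear, even under a logarithm.

We use the framework of Zhang [20]. Each candidate $c$ has a feature vector $f_{x,c}$ in a separable Hilbert space $H$, with $\|f_{x,c}-f_{x,c'}\|\le M$ for all $c,c'\in\mathbf{GEN}(x)$. A weight vector $w$ predicts the candidate with the largest score $w\cdot f_{x,c}$. The sample $S$ consists of $n$ independent pairs $z=(x,y)$ from a distribution $D$, with $y\in\mathbf{GEN}(x)$. For $p>0$ and a margin $\gamma\ge0$, the loss is

$$L(w,z)=\frac1p\ln\Big(1+\sum_{c\in\mathbf{GEN}(x)\setminus y}e^{p(\gamma-w\cdot(f_{x,y}-f_{x,c}))}\Big).\tag{1}$$

We assume $\mathbf E\ln|\mathbf{GEN}(X)|<\infty$, so that the risk is finite. The case $p=1$, $\gamma=0$ is conditional maximum entropy. The limit $p\to\infty$ with $\gamma=1$ is the support vector machine of [7].

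Let $P$ and $P_n$ denote averages over $D$ and over $S$. Write $L_D(w)=PL(w,\cdot)$, $L_S(w)=P_nL(w,\cdot)$, and, for $\lambda>0$,

$$F_D(w)=L_D(w)+\tfrac\lambda2\|w\|^2,\qquad F_S(w)=L_S(w)+\tfrac\lambda2\|w\|^2 .$$

The regularized method returns $\hat w_S=\arg\min F_S$. Put

$$Q_\lambda=\inf_w\Big[L_D(w)+\frac{\lambda n}{2(n+1)}\|w\|^2\Big],\qquad \Pi=\frac{M^2}{\lambda n}\big(1-e^{-pQ_\lambda}\big).$$

Theorem 3.1 of [20] states that

$$\mathbf E_S\,L_D(\hat w_S)\le Q_\lambda+\Pi.\tag{2}$$

The proof of (2) is a stability argument, and later work has extended such arguments to high probability. Throughout, $k=\ln(e/\delta)$ with $\delta\in(0,1)$, and $C$ is a universal constant that may change from line to line. The recent theorem of Nguyen-Cung and Nguyen [17], which removes a factor $\ln n$ from [12], gives with probability $1-\delta$

$$F_D(\hat w_S)\le\min F_D+Ck\,\frac{M^2}{\lambda n}.\tag{3}$$

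For general stable algorithms the factor $k$ in the generalization gap is unavoidable [9, 17]. Our aim is to remove it from the leading term for the loss (1). We do so by replacing stability with uniform convergence.

## 2 Uniform Convergence of the Maximum Entropy Loss

Define the Bregman divergence

$$d_z(w',w)=L(w',z)-L(w,z)-\nabla L(w,z)\cdot(w'-w).$$

Given a reference point $w_0$, let $K_z(w)=d_z(w,w_0)$, and let $K_D$ and $K_S$ be its true and empirical averages. As in [5], we split $L(w,z)-L(w_0,z)$ into a linear function and the nonnegative remainder $K_z(w)$. Only the remainder is difficult. The results of this section are proved in Appendix B.

**Theorem 2.1** *Let $U$ be a fixed set on which $\|w-w_0\|\le R$ and $K_D(w)\le r$. Let $\bar a=1-e^{-pL_D(w_0)}$. For every $T\ge1$,*

$$\mathbf E_S\sup_{w\in U}|K_D(w)-K_S(w)|\le C\left[MR\sqrt{\frac{Tpr+e^{-T}\bar a}{n}}+\frac{TpM^2R^2}{n}\right].$$

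This determines the worst-case rate of uniform convergence on a ball.

**Corollary 2.1** *Let $Z_B=\sup_{\|w\|\le B}|(L_D-L_S)(w)-(L_D-L_S)(0)|$. With probability at least $1-\delta$,*

$$Z_B\le CMB\sqrt{\frac{pMB+k}{n}}.$$

*For all $n,p,\gamma,M,B$, the supremum of $\mathbf E_SZ_B$ over all problems is within universal constant factors of*

$$MB\min\Big\{1,\sqrt{(1+pMB)/n}\Big\}.$$

The centering at $w=0$ has no effect when all candidate sets have the same size. Earlier dimension-free uniform bounds for multi-category losses grow with the class size, at best logarithmically [6, 13, 16]. Those bounds also apply to hard-max losses, for which some growth is necessary [8]. For general convex losses, smoothness alone does not give dimension-free uniform convergence either [11]. To our knowledge, Corollary 2.1 is the first sharp uniform bound for (1) that is free of both class size and dimension.

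It also follows that the Gaussian prior is not needed for class-size independence. Any bounded convex constraint will do.

**Corollary 2.2** *Let $\mathcal W$ be a nonempty closed convex subset of the ball of radius $B$, and let $L_*=\min_{\mathcal W}L_D$. With probability at least $1-\delta$, every minimizer $w$ of $L_S$ on $\mathcal W$ satisfies*

$$L_D(w)\le L_*+C\left[MB\sqrt{\frac{1-e^{-pL_*}}{n}}+\frac{pM^2B^2}{n}+\sqrt{\frac{MB\min\{L_*,MB\}\,k}{n}}+\frac{MBk}{n}\right].$$

## 3 A High-Probability Oracle Inequality

We return to the regularized method. Define

$$\theta=\frac{pM^2}{\lambda n},\qquad \zeta=\frac{M^2k^2}{\lambda n^2}.$$

Since $\Pi\le\theta Q_\lambda$, small $\theta$ is the regime in which (2) guarantees a risk close to $Q_\lambda$. Our main result is proved in Appendix C.

**Theorem 3.1** *Fix a tolerance $\Delta\ge0$, and let*

$$G=\Delta+\min\big\{(Q_\lambda^2\zeta)^{1/3},\,k\Pi\big\}+(1+\theta)^2\zeta .$$

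*With probability at least $1-\delta$, the following hold for every $w\in H$ with $F_S(w)\le\min F_S+\Delta$.*

*(a) If $\theta\le1$, then*

$$L_D(w)+\frac\lambda2\|w\|^2\le Q_\lambda+\Big(\frac12+C\sqrt{\theta\ln(e/\theta)}\Big)\Pi+C\big(\sqrt{\Pi G}+G\big).$$

*(b) For every $\theta$,*

$$L_D(w)+\frac\lambda2\|w\|^2\le Q_\lambda+C\big(1+\min\{\theta,pQ_\lambda\}\big)\Pi+C(1+\theta)G .$$

The confidence level enters only through $G$. Suppose that $\Delta=0$, $\theta\le1$, and $pQ_\lambda$ is of order one. Then $G/\Pi$ is negligible whenever $k\ll\theta\sqrt n$. If $\theta$ is also small, part (a) gives (2) with about half the penalty, with the regularizer added on the left, and with probability $1-\delta$. For fixed $\theta$, any $\delta=e^{-o(\sqrt n)}$ is allowed, so the gain over (3) can be nearly a factor $\sqrt n$.

For $\Delta=0$, $\theta\le1$ and $k\le n$, the bound is never worse than (3) by more than a constant. It also keeps the factor $1-e^{-pQ_\lambda}$, which (3) lacks.

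Optimization error is treated more favorably as well. In [17] it contributes a term of order $M\sqrt{\Delta/\lambda}$, so that a penalty of order $M^2/(\lambda n)$ requires $\Delta=O(M^2/(\lambda n^2))$. Part (a) tolerates an error $n$ times larger.

The self-concordance analysis of [15] is also class-size independent. Its basic bound carries the factor $k$ and requires $\theta=O((nk)^{-1/2})$. It gives faster rates under source and capacity conditions, which we do not assume.

The next result, proved in Appendix D, shows which features of the theorem are necessary.

**Proposition 3.1** *In (i) and (ii), take $p=M=1$.*

*(i) For all $n,\theta,\gamma$, there is a problem with $Q_\lambda=\ln(1+e^\gamma)$ such that, with probability at least $1/2$,*
$$F_D(\hat w_S)\ge Q_\lambda+\tfrac12(1+e^{\theta-\gamma})^{-2}\,\Pi .$$

*(ii) Fix $\theta,Q>0$. For all large $n$ and all integers $1\le j\le\sqrt{nQ/\theta}$, there is a problem with $Q_\lambda=Q$ such that, with probability at least $11^{-j}/2$,*
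$$F_D(\hat w_S)\ge Q+\tfrac1{72}(Q^2\theta j^2/n)^{1/3}.$$

*(iii) For every integer $m\ge1$, there are a problem and parameters with $Q_\lambda\le4$, $\Pi\le100$ and $\zeta\le1$ such that $L_D(\hat w_S)\ge\sqrt m/3$ with probability greater than $\delta$.*

By (i), with small $\theta$, large $\gamma$ and $n\to\infty$, the constant $1/2$ in (a) is optimal. By (ii), with $j$ of order $k$, so is the order of the term $(Q_\lambda^2\zeta)^{1/3}$.

When $\theta$ and $pQ_\lambda$ are both large, the leading term of (b) exceeds the penalty in (2), and the theorem says nothing in the limit $p\to\infty$. Part (iii) shows that some deterioration with $p$ must occur. We have not determined its exact order.

## 4 Conclusion

The maximum entropy loss converges uniformly at a class-size independent rate, and we have found this rate up to constants. The localized form of the result turns the expected bound of [20] into a high-probability bound for all approximate minimizers. For small $\theta$, this bound has the optimal leading constant and a sharp additive confidence term.

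## A A general chaining bound

Replacing $w,f,\gamma,L,\lambda$ by $pMw,\ f/M,\ p\gamma,\ pL,\ \lambda/(pM^2)$ reduces our statements to $p=M=1$. We use this normalization from now on, except in the proof of Proposition 3.1(iii).

A random vector $\xi$ is called *$s$-sub-Gaussian* if $\mathbf Ee^{h\cdot\xi}\le e^{s^2\|h\|^2/2}$ for all $h\in H$. In the first lemma we fix $z$, drop it from the notation, and put $a(w)=1-e^{-L(w)}$.

**Lemma A.1** *For all $w,w'$:*

1. *$\|\nabla L(w)\|^2\le a(w)$ and $0\le d(w',w)\le\|w'-w\|$.*
2. *$\|\nabla L(w')-\nabla L(w)\|^2\le\min\{1,d(w',w)\}$.*
3. *$a(w')\le2a(w)+2d(w',w)$.*
4. *If $\xi$ is $s$-sub-Gaussian, $Y=d(w+\xi,w)$ and $T\ge1$, then*
$$\mathbf EY^2\le16Ts^2\,\mathbf EY+Ce^{-T}\min\{s^4,1\}\,a(w).$$
*If $s\le1/2$, then also $\mathbf EY\le2s^2a(w)$.*

*Proof.* Let $v_c=f_{x,c}-f_{x,y}$ and $q_w(c)=\exp(\gamma\mathbf 1[c\ne y]+w\cdot v_c-L(w))$. Then $q_w$ is a probability distribution, $a(w)=1-q_w(y)$, and $\nabla L(w)=\mathbf E_{q_w}v_c$. Put $\tilde v_c=v_c-\nabla L(w)$. The $v_c$ form a set of diameter at most $1$ containing $v_y=0$, so

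$$\|\tilde v_c\|\le1,\qquad \mathbf E_{q_w}\|\tilde v_c\|^2+\|\nabla L(w)\|^2\le a(w).$$

Moreover,

$$d(w',w)=\ln\mathbf E_{q_w}e^{(w'-w)\cdot\tilde v_c}=\mathrm{KL}(q_w\|q_{w'}).$$

This gives part 1. The gradients differ in norm by at most the total variation distance between $q_w$ and $q_{w'}$, so Pinsker's inequality gives part 2. Part 3 follows from

$$\big(\sqrt{a(w')}-\sqrt{a(w)}\big)^2\le\sum_c\big(\sqrt{q_{w'}(c)}-\sqrt{q_w(c)}\big)^2\le\mathrm{KL}(q_w\|q_{w'}).$$

For part 4 we use

$$t^2\le\tau t+Ce^{-\tau/2}(e^t-1)\qquad(t\ge0,\ \tau\ge2).\tag{4}$$

This is clear for $t\le\tau$, and follows from $t^2\le Ce^{t/2}$ for $t>\tau$.

Suppose $s\le1/2$. Since $e^t\le t+e^{t^2}$ and $\mathbf E_{q_w}\tilde v_c=0$, we have $e^Y\le\mathbf E_{q_w}e^{(\xi\cdot\tilde v_c)^2}$. Jensen's inequality and the standard bound for the square of a sub-Gaussian variable give

$$\mathbf Ee^{Y/(4s^2)}\le\mathbf E_{q_w}\mathbf E\,e^{(\xi\cdot\tilde v_c)^2/(4s^2)}\le\mathbf E_{q_w}\big(1-\|\tilde v_c\|^2/2\big)^{-1/2}\le1+a(w)/2 .$$

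This bounds $\mathbf EY$. Applying (4) with $t=Y/(4s^2)$ and $\tau=2T$ bounds $\mathbf EY^2$.

Suppose $s>1/2$. Then $\mathbf E(e^Y-1)\le\mathbf E_{q_w}(e^{s^2\|\tilde v_c\|^2/2}-1)\le e^{s^2/2}a(w)$. Apply (4) with $t=Y$ and $\tau=16Ts^2$. $\square$

The next lemma splits a distribution into sub-Gaussian pieces at a small cost in mutual information $I(\cdot\,;\cdot)$. Its proof is a reading of the classical optimality condition of rate-distortion theory [3]. Decompositions in a similar spirit appear in [10].

**Lemma A.2** *Let $u$ be a finitely valued random vector in $H$, and let $s>0$. There is a finitely valued random vector $m$, jointly distributed with $u$, such that $u-m$ is $s$-sub-Gaussian conditionally on $m$, and*
$$2s^2I(u;m)\le\mathbf E\|m-\mathbf Eu\|^2 .$$
*In particular, $\mathbf E[u\mid m]=m$.*

*Proof.* Put $\kappa_v(u)=e^{-\|u-v\|^2/(2s^2)}$ and $\kappa_\nu=\int\kappa_v\,\nu(dv)$. Choose a probability measure $\nu$ on the convex hull of the range of $u$ to maximize $\mathbf E\ln\kappa_\nu(u)$. By compactness and Carathéodory's theorem, a finitely supported maximizer exists.

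The first-order condition is $\Gamma(v):=\mathbf E[\kappa_v(u)/\kappa_\nu(u)]\le1$ on the convex hull. It extends to all $v\in H$, because projecting $v$ onto the hull can only increase $\kappa_v(u)$. Since $\int\Gamma\,d\nu=1$, we have $\Gamma=1$ on the support of $\nu$.

Set $\Pr(m=v\mid u)=\nu(v)\kappa_v(u)/\kappa_\nu(u)$. Then $m$ has law $\nu$, and

$$\mathbf E\big[e^{h\cdot(u-v)-s^2\|h\|^2/2}\,\big|\,m=v\big]=\Gamma(v+s^2h)\le1 .$$

Finally, comparing $\nu$ with the point mass at $\mathbf Eu$ gives

$$I(u;m)=\mathbf E\ln\frac{\kappa_m(u)}{\kappa_\nu(u)}\le\frac{\mathbf E\|u-\mathbf Eu\|^2-\mathbf E\|u-m\|^2}{2s^2}=\frac{\mathbf E\|m-\mathbf Eu\|^2}{2s^2}.\qquad\square$$

We now apply this lemma at all scales. Chaining with mutual information was developed in [1], and with rate-distortion functions in [14]. Here the scales measure sub-Gaussian constants, and they all share the single budget (5) below.

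**Lemma A.3** *Fix $z_1,\dots,z_n$, and write $K_i,d_i,a_i$ for the corresponding functions. Let $g\sim N(0,I_n)$, and let $u$ be a finitely valued measurable function of $g$ with $\|u-w_0\|\le R$. Put $A=\sum_ia_i(w_0)$ and $\Sigma=\mathbf E\sum_iK_i(u)$. For every $T\ge1$,*

$$\mathbf E\sum_ig_iK_i(u)\le CR\sqrt{T\Sigma+e^{-T}A}.$$

*Proof.* **Step 1: a martingale.** Let $s_j^2=2^{-j-2}$, and choose $J\ge1$ with $s_{-J}\ge R$. Put $m_{-J}=\mathbf Eu$. By Hoeffding's lemma, $u-m_{-J}$ is $s_{-J}$-sub-Gaussian.

Let $\mathcal F_j$ be generated by $m_{-J},\dots,m_j$. For $j>-J$, obtain $m_j$ by applying Lemma A.2 with $s=s_j$ to the law of $u$ given $\mathcal F_{j-1}$, using fresh randomness. Then $m_j=\mathbf E[u\mid\mathcal F_j]$, and $u-m_j$ is $s_j$-sub-Gaussian given $\mathcal F_j$. By Jensen's inequality, $m_j-m_{j-1}$ is $s_{j-1}$-sub-Gaussian given $\mathcal F_{j-1}$. All these vectors lie in a fixed finite-dimensional space, so $m_j\to u$ in $L^2$.

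Let $I_j=I(u;\mathcal F_j)$. The chain rule gives $2s_j^2(I_j-I_{j-1})\le\mathbf E\|m_j-m_{j-1}\|^2$. Martingale increments are orthogonal, so

$$\sum_js_j^2I_j=\sum_{j>-J}2s_j^2(I_j-I_{j-1})\le R^2.\tag{5}$$

**Step 2: two decoupling estimates.** By data processing, $I(g;\mathcal F_j)\le I_j$. Talagrand's inequality [19] states that any law $\mu$ on $\mathbb R^n$ can be coupled to $N(0,I_n)$ with mean squared distance at most $2\,\mathrm{KL}(\mu\|N(0,I_n))$. Applying it on each atom of $\mathcal F_j$ gives a standard Gaussian vector $g'$, independent of $\mathcal F_j$, with $\mathbf E\|g-g'\|^2\le2I_j$.

Let the scalars $X_i$ and vectors $h_i$ be $\mathcal F_j$-measurable. Writing $g=g'+(g-g')$ and using Cauchy–Schwarz, we get

$$\mathbf E\sum_ig_iX_i\le\Big(2I_j\,\mathbf E\sum_iX_i^2\Big)^{1/2},\tag{6}$$

$$\mathbf E\sum_ig_i\,h_i\cdot(u-m_j)\le\big(R+s_j\sqrt{2I_j}\big)\Big(\mathbf E\sum_i\|h_i\|^2\Big)^{1/2}\le3R\Big(\mathbf E\sum_i\|h_i\|^2\Big)^{1/2}.\tag{7}$$

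In (7), the $g'$ part uses $\mathbf E\|\sum_ig_i'h_i\|^2=\mathbf E\sum_i\|h_i\|^2$ and $\mathbf E\|u-m_j\|^2\le R^2$. The other part uses $\mathbf E(h_i\cdot(u-m_j))^2\le s_j^2\,\mathbf E\|h_i\|^2$.

**Step 3: the chain.** Define

$$Y_{ij}=d_i(m_j,m_{j-1}),\quad X_{ij}=\nabla K_i(m_{j-1})\cdot(m_j-m_{j-1}),\quad h_{ij}=\nabla K_i(m_j)-\nabla K_i(m_{j-1}).$$

We telescope the values $K_i(m_j)$ for $j\le0$, and the tangent values $K_i(m_j)+\nabla K_i(m_j)\cdot(u-m_j)$ for $j\ge0$. For every $l\ge1$ this gives

$$\begin{aligned}K_i(u)={}&K_i(m_{-J})+\sum_{-J<j\le l}Y_{ij}+\sum_{-J<j\le0}X_{ij}+\nabla K_i(m_0)\cdot(u-m_0)\\&+\sum_{j=1}^lh_{ij}\cdot(u-m_j)+d_i(u,m_l).\end{aligned}\tag{8}$$

Let $\Sigma_j=\mathbf E\sum_iY_{ij}$. The linear terms in (8) have mean zero and the others are nonnegative, so $\sum_j\Sigma_j\le\Sigma$. Jensen's inequality gives $\mathbf EK_i(m_j)\le\mathbf EK_i(u)$. Hence, by Lemma A.1(3), $\mathbf E\sum_ia_i(m_j)\le2(A+\Sigma)$.

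Multiply (8) by $g_i$, sum over $i$, and take expectations. The first term contributes zero. The contribution of the last tends to zero as $l\to\infty$, by Lemma A.1(1). Three groups remain.

*The terms $Y_{ij}$.* By (6), Cauchy–Schwarz, (5) and Lemma A.1(4), they contribute at most

$$\sqrt2R\Big(\sum_js_j^{-2}\,\mathbf E\sum_iY_{ij}^2\Big)^{1/2}\le CR\Big(T\Sigma+e^{-T}(A+\Sigma)\sum_j\min\{s_j^2,s_j^{-2}\}\Big)^{1/2}.$$

The last sum is bounded by a universal constant.

*The terms $X_{ij}$.* Convexity gives $X_{ij}\le K_i(m_j)$. Since $\mathbf EX_{ij}=0$, we have $\mathbf E|X_{ij}|\le2\mathbf EK_i(u)$. Sub-Gaussianity and Lemma A.1(2) give

$$\mathbf EX_{ij}^4\le Cs_j^4\,\mathbf E\|\nabla K_i(m_{j-1})\|^4\le Cs_j^4\,\mathbf EK_i(u).$$

By Hölder's inequality, $\mathbf EX_{ij}^2\le(\mathbf E|X_{ij}|)^{2/3}(\mathbf EX_{ij}^4)^{1/3}\le Cs_j^{4/3}\,\mathbf EK_i(u)$. Using (6) and (5) again, the contribution is at most

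$$CR\Big(\Sigma\sum_{j\le0}s_j^{-2/3}\Big)^{1/2}\le CR\sqrt\Sigma .$$

*The gradient terms.* By (7) and Lemma A.1(2), they contribute at most $3R\big(\sqrt\Sigma+\sum_{j\ge1}\sqrt{\Sigma_j}\big)$. The indices $j\le3T$ add at most $\sqrt{3T\Sigma}$ to the sum. Lemma A.1(4) gives $\Sigma_j\le C2^{-j}(A+\Sigma)$ for $j\ge1$, so the other indices add at most $C\sqrt{e^{-T}(A+\Sigma)}$.

Adding the three bounds proves the lemma. $\square$

## B Proofs of Theorem 2.1 and its corollaries

We use two standard facts. The first is a consequence of Bousquet's inequality [4]. Consider a separable class of functions that contains $0$ and satisfies $|\phi|\le R$ and $\operatorname{Var}\phi\le V$. Let $Z=\sup_\phi(P-P_n)\phi$. With probability at least $1-\delta/3$,

$$Z\le\mathbf EZ+C\Big(\sqrt{(V+R\,\mathbf EZ)k/n}+Rk/n\Big).\tag{9}$$

The second concerns independent uniform signs $\epsilon_i$. For integers $1\le j\le N$,

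$$\Pr\Big(\sum_{i\le N}\epsilon_i\ge\tfrac13\sqrt{Nj}\Big)\ge11^{-j}.\tag{10}$$

To see this, split the signs into $j$ blocks of size at least $N/(2j)$. By the Paley–Zygmund inequality, a block of size $b$ has sum at least $\sqrt b/2$ with probability at least $3/32$.

*Proof of Theorem 2.1.* By separability and monotone convergence, we may take $U$ finite with $w_0\in U$. Let $W$ denote the left side. Since $K_i(w_0)=0$, Gaussian symmetrization gives $W\le\frac Cn\mathbf E\max_U\sum_ig_iK_i(w)$.

Given $S$, apply Lemma A.3 to a maximizer. We have $\Sigma\le n(r+\max_U|K_D-K_S|)$, and $\mathbf E_SA\le n\bar a$ by concavity. Jensen's inequality gives

$$W\le CR\sqrt{\big(T(r+W)+e^{-T}\bar a\big)/n}.$$

Solving for $W$ completes the proof. $\square$

Put $\phi_w=L(w,\cdot)-L(w_0,\cdot)$. Lemma A.1(1) gives $\mathbf E\|(P-P_n)\nabla L(w_0,\cdot)\|\le\sqrt{\bar a/n}$. Together with the case $T=1$ of the theorem, this yields

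$$\mathbf E\sup_U|(P-P_n)\phi_w|\le C\Big(R\sqrt{(r+\bar a)/n}+R^2/n\Big).\tag{11}$$

*Proof of Corollary 2.1.* Apply (11) with $w_0=0$ and $R=r=B$. Since also $Z_B\le2B$, we get $\mathbf EZ_B\le CB\min\{1,\sqrt{(1+B)/n}\}$. The bounded differences inequality gives the tail bound.

For the lower bound we adapt an example from [18]. Let $N=\lfloor e^{B/4}\rfloor$, let $x$ be uniform on $\{0,1\}^N$, and take labels $0,\dots,N$ with $y=0$. Put $f_{x,0}=0$ and $f_{x,c}=x_ce_c/\sqrt2$, with $e_c$ orthonormal. Then $L(Be_c,z)-L(0,z)=hx_c$, where

$$h\ge\ln\Big(1+\frac{e^{B/\sqrt2}-1}{N+1}\Big)\ge\frac B5 .$$

For $B\le4$ the last step uses $N\le2$ and concavity of the logarithm. For $B>4$ it uses $N+1\le2e^{B/4}$.

The $N$ empirical coordinate means are independent. Apply (10) to each, with $j=\max\{1,\min\{n,\lfloor\log_{11}N\rfloor\}\}$. With probability at least $1/11$, one of them deviates from $1/2$ by at least $\sqrt{j/n}/6$. Since $j\ge\min\{n,1+B\}/C$, the claim follows. $\square$

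*Proof of Corollary 2.2.* Let $w_0$ minimize $L_D$ on $\mathcal W$, and let $U=\{w\in\mathcal W:L_D(w)\le L_*+r\}$. First-order optimality gives $K_D\le r$ on $U$. Also $|\phi_w|\le2B$ and $P\phi_w^2\le2B\min\{2L_*+r,2B\}$ there.

Let $\Phi$ be the bracket in the statement. By (9) and (11), with probability at least $1-\delta$,

$$\sup_U(P-P_n)\phi_w\le C(\Phi+\sqrt{r\Phi}).$$

This is less than $r$ when $r$ is a large universal multiple of $\Phi$. If an empirical minimizer lay outside $U$, the segment joining it to $w_0$ would contain a point with $P\phi_w=r$ and $P_n\phi_w\le0$, a contradiction. $\square$

## C Proof of Theorem 3.1

Write $Q=Q_\lambda$, and recall that now $\theta=1/(\lambda n)$ and $\zeta=\theta k^2/n$. Let $w_0$ minimize $F_D$, so that $\nabla L_D(w_0)=-\lambda w_0$. Define

$$\rho(w)=\tfrac\lambda2\|w-w_0\|^2,\qquad\psi_w=\nabla L(w_0,\cdot)\cdot(w-w_0),\qquad\ell(w)=(P-P_n)\psi_w .$$

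Then

$$F_D(w)-F_D(w_0)=K_D+\rho,\qquad F_S(w)-F_S(w_0)=K_S+\rho-\ell.\tag{12}$$

**Step 1: comparison with $Q$.** By (12),

$$Q\ge F_D(w_0)+\min_w\Big[\rho(w)-\frac{\lambda\|w\|^2}{2(n+1)}\Big]=F_D(w_0)-\frac{\lambda\|w_0\|^2}{2n}.$$

Thus $L_D(w_0)\le Q$ and $\theta\bar a\le\Pi$. The definition of $Q$ also gives $F_D(w_0)\le2Q$.

Let $\sigma^2=P\|\nabla L(w_0,\cdot)\|^2-\lambda^2\|w_0\|^2$ be the variance of the gradient, and put $\Pi_0=\theta\sigma^2$. Lemma A.1(1) gives $\Pi_0\le\Pi-\lambda\|w_0\|^2/n$. Therefore

$$F_D(w_0)+\Pi_0/2\le Q+\Pi/2.\tag{13}$$

**Step 2: a convex set containing the approximate minimizers.** If $F_S(w)\le\min F_S+\Delta$ and $t\in(0,1]$, strong convexity gives

$$F_S(w)-\Delta\le(1-t)F_S(w)+tF_S(w_0)-t(1-t)\rho(w).$$

So $w$ belongs to the convex set

$$\mathcal C=\{w:\ K_S+(2-t)\rho-\ell\le\Delta/t\ \text{ for all }t\in(0,1]\},$$

which also contains $w_0$. Optimizing over $t$, and separately taking $t=1$, shows that on $\mathcal C$

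$$K_S+2\rho-\ell\le\Delta+2\sqrt{\Delta\rho},\qquad F_S(w)\le F_S(w_0)+\Delta.\tag{14}$$

**Step 3: three deviation bounds.** Fix $\alpha\ge G$ and $r\ge\max\{\alpha,\Pi\}$. Let $U=\{\rho\le\alpha,\ K_D\le r\}$, which lies within distance $R=\sqrt{2\alpha/\lambda}$ of $w_0$. Put

$$b=Rk/n=\sqrt{2\zeta\alpha},\qquad\eta=\sqrt{\min\{bQ,k\Pi\alpha\}}+\sqrt{br}+b .$$

First we bound $\ell$. On $U$ we have $|\psi_w|\le R$. The identity $\psi_w(z)=L(w,z)-L(w_0,z)-K_z(w)$ and (12) give $P|\psi_w|\le3(Q+r)$. Hence

$$\frac kn\operatorname{Var}\psi_w\le\min\{3b(Q+r),\,2k\Pi\alpha\}\le C\eta^2 .$$

Let $\mu=\Pi_0/2+C_1\eta$, and consider $Z=\sup_U\mu\ell/(\mu+\rho)$. Since $\mu+\rho\ge\sqrt{2\mu\lambda}\,\|w-w_0\|$,

$$\mathbf EZ\le\frac\sigma{\sqrt n}\sqrt{\frac\mu{2\lambda}}=\sqrt{\mu\Pi_0/2}\le\mu-C_1\eta/2 .$$

Also $b\mu\le(1+C_1)\eta^2$. So (9) gives $Z\le\mu-C_1\eta/2+C\sqrt{1+C_1}\,\eta$, which is at most $\mu$ for a large universal $C_1$. Thus $\ell\le\mu+\rho$ on $U$. By (14),

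$$K_S+\rho\le\Pi_0/2+C\big(\eta+\sqrt{\Delta\alpha}\big)\quad\text{on }\mathcal C\cap U.\tag{15}$$

Second, $0\le K_z\le R$ and $PK_z^2\le Rr$ on $U$. Since $R^2/n=2\theta\alpha$, (9) and Theorem 2.1 give, on a single event and for all $T\ge1$,

$$K_D-K_S\le C\Big(\sqrt{T\theta\alpha r}+\sqrt{e^{-T}\Pi\alpha}+T\theta\alpha+\eta\Big)\quad\text{on }U.\tag{16}$$

Third, Bernstein's inequality gives $P_n\min\{L(w_0,\cdot),R\}\le2Q+Cb$ with probability at least $1-\delta/3$. The loss is nonnegative and $1$-Lipschitz, so this also bounds $L_S(w_0)-L_S(w)$ on $U$. Combine it with the second inequality in (14), with $\frac\lambda2\|w_0\|^2\le2Q$, and with $\rho\le\lambda\|w\|^2+\lambda\|w_0\|^2$. We obtain

$$\rho\le C(Q+\Delta+b)\quad\text{on }\mathcal C\cap U.\tag{17}$$

The three bounds hold together with probability at least $1-\delta$. We work on this event.

**Step 4: localization.** We use a fixed-point argument in the style of [2]. For a universal $N\ge1$ to be chosen, take

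$$\alpha=N^8\big(\min\{\Pi,Q\}+G\big),\qquad r=N^2(1+\theta)\alpha .$$

Since $\Pi\le\theta Q$, each of $\Pi$, $\alpha$ and $\theta\alpha$ is at most $r/N^2$. The definition of $G$ gives

$$b\le\frac{\sqrt2\,\alpha}{N^4(1+\theta)},\qquad\min\{bQ,k\Pi\alpha\}\le\max\big\{\sqrt{2G^3\alpha},\,G\alpha\big\}\le\sqrt2\,G\alpha.\tag{18}$$

Hence $\eta\le C\alpha/N$, with $C$ independent of $N$.

On $\mathcal C\cap U$ we now have $\rho\le C\alpha/N$, by (15) if $\Pi\le Q$ and by (17) otherwise. Adding (15) and (16) with $T=1$ gives $K_D\le Cr/N$ there. Fix $N$ larger than these constants. Then $\mathcal C\cap U$ lies in the open set $\{\rho<\alpha,\ K_D<r\}$. Since $\mathcal C$ is convex and contains $w_0$, it follows that $\mathcal C\subset U$.

**Step 5: the two bounds.** By (12) and (13), every $w\in\mathcal C$ satisfies

$$F_D(w)\le Q+C(1+\theta)\big(\min\{\Pi,Q\}+G\big).$$

The inequality $1-e^{-Q}\ge Q/(1+Q)$ gives $\theta Q\le(1+Q)\Pi$, and (b) follows.

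Now let $\theta\le1$. Then $\Pi\le Q$, and both $\alpha$ and $r$ are of order $\Pi+G$. We have $G\ge\zeta$, and either $G^3\ge\Pi^2\zeta$ or $G\ge\Pi$. In both cases $\zeta\Pi\le G^2$. So $b\le CG$, and (18) gives $\eta\le C\sqrt{G\alpha}$.

Add (15) and (16) with $T=\ln(e/\theta)$, noting that $e^{-T}\le T\theta\le1$. On $\mathcal C$ we get

$$K_D+\rho\le\Pi_0/2+C\alpha\sqrt{\theta\ln(e/\theta)}+C\sqrt{G\alpha}.$$

Together with (12) and (13), this proves (a). $\square$

## D Proof of Proposition 3.1

In (i) and (ii) each example has at most one wrong label $c$, and $v=f_{x,c}-f_{x,y}$ has a symmetric law. So $L_D$ is even and convex, $Q_\lambda=L_D(0)$, and $F_D(w)\ge Q_\lambda+\frac\lambda2\|w\|^2$.

(i) Let $v$ be uniform on $\{\pm e_1,\dots,\pm e_{n^2}\}$. With probability at least $1/2$, the sampled vectors $v_i$ are orthonormal. Then $\hat w_S=-t\sum_iv_i$, where

$$t=\frac{\theta}{1+e^{t-\gamma}}\ge\frac{\theta}{1+e^{\theta-\gamma}}.$$

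The claim follows from $\frac\lambda2\|\hat w_S\|^2=t^2/(2\theta)$ and $\Pi\le\theta$.

(ii) Let $H=\mathbb R$ and $q=(Q^2/(\theta^2nj))^{1/3}$. Then $nq\ge j$ and $Q/q=\theta\sqrt{nqj}$. With probability $1-q$ an example has no wrong label, and otherwise $v$ is a uniform sign. Choose $\gamma$ with $q\ln(1+e^\gamma)=Q$. For large $n$, uniformly in $j$, we have $q\le1$, $\gamma\ge Q/(2q)$ and $ne^{-\gamma/2}<1/30$.

With probability at least $1/2$, at least $\lfloor nq\rfloor\ge\max\{j,nq/2\}$ examples have a wrong label. By (10), $\sum_iv_i\le-\sqrt{nqj}/5$ with probability at least $11^{-j}/2$. On this event, at $t=\theta\sqrt{nqj}/6\le\gamma/2$,

$$nF_S'(t)\le\sum_iv_i+ne^{-\gamma/2}+t/\theta<0 .$$

Hence $\hat w_S\ge t$. Finally, $\lambda t^2/2=\theta qj/72=(Q^2\theta j^2/n)^{1/3}/72$.

(iii) Following an idea of [11, 18], we give each of many possible samples its own overfitting direction. Take $n>m$ large, $\lambda=1/n$, $\gamma=3$, and $x$ uniform on $\{1,\dots,n^2\}$.

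For each $n$-subset $A$ of inputs, at most $n^{3m}$ $n$-subsets $A'$ have $|A\setminus A'|<m$. A greedy choice therefore gives a family $\mathcal A$ that contains at least a fraction $n^{-3m}$ of all $n$-subsets, with $|A\setminus A'|\ge m$ for distinct members. The sampled inputs form a member of $\mathcal A$ with probability greater than $\delta=n^{-3m}/2$.

Take orthonormal vectors $e_x$ and $e'_A$. The true label has feature $0$. The wrong labels are the pairs $(A,A')\in\mathcal A^2$, with

$$f_{x,(A,A')}=-2e_x+\frac1n\sum_{i\in A}e_i-\frac{\sqrt m}{n}e'_A+\mathbf 1[x\notin A']\,e'_{A'} .$$

We may take $M=10$. Then $\Pi\le100$, and $\zeta=100k^2/n\le1$ for large $n$.

Consider first the limiting loss $\max\{0,\,3+\max_{c\ne y}w\cdot f_{x,c}\}$. Suppose the sample is $A\in\mathcal A$, and put $w_A=\sum_{i\in A}e_i+\sqrt m\,e'_A$. The score of the label $(A_1,A_2)$ is

$$-2\cdot\mathbf 1[x\in A]+\frac{|A\cap A_1|-m\mathbf 1[A_1=A]}{n}+\sqrt m\,\mathbf 1[A_2=A,\ x\notin A].$$

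For every $x$ this is maximized by $(A,A)$, and the loss is positive. So $f_{x,(A,A)}$ is a subgradient at $w_A$. These subgradients sum to $-w_A$ over $x\in A$, so $w_A$ minimizes the regularized empirical risk. Its loss exceeds $\sqrt m$ at every $x\notin A$, so its risk is at least $\sqrt m/2$.

As $p\to\infty$, the loss (1) converges uniformly to the limiting loss, and the minimizers converge by strong convexity. For large finite $p$ we thus have $Q_\lambda\le L_D(0)\le4$, and $L_D(\hat w_S)\ge\sqrt m/3$ whenever the sample lies in $\mathcal A$. $\square$
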